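\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{pgfplots}
\pgfplotsset{compat=1.15}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\BB}{BBG^{N}}
\newcommand{\TB}{TBBG^{N}}

\begin{document}

\title{Monotonicity and the price of rewarding weak players in Big Boss games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projected Shapley value of Guardiola and Meca selects a core allocation of a Big Boss game and pays every weak player at least half of his marginal contribution to the grand coalition. Unlike the Shapley value, it is not coalitionally monotonic. We determine how much stability must be given up to restore this property in large games. Let $\beta_n(\gamma)$ be the largest fraction of its worth that every coalition of every $n$-player Big Boss game can be assured by a coalitionally monotonic rule that pays each weak player at least a fraction $\gamma$ of his marginal contribution. We prove that $\beta_n(\gamma)\to1-\gamma$ as $n\to\infty$. In particular, a guarantee of one half costs asymptotically one half of the stability. Total Big Boss games behave differently. For them we construct a random order value with guarantee $\gamma$ and stability factor $\sqrt{1-\gamma^2}$, and we prove that this factor is asymptotically optimal among random order values. For arbitrary coalitionally monotonic rules on total Big Boss games, the least possible loss of stability for large $n$ is of order $\gamma^2$.

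\bigskip\noindent\textbf{Key words:} Big Boss games, projected Shapley value, coalitional monotonicity, approximate core, random order values

\noindent\textbf{2020 AMS Subject classification:} 91A12, 91B32
\end{abstract}

\newpage

\section{Introduction}

Big Boss games \citep{muto} describe cooperation between one indispensable agent and a group of weak players, such as a landlord and his workers or a seller and her buyers. In the core of such a game a weak player may receive anything between zero and his marginal contribution to the grand coalition. Stability therefore gives the weak players no protection, and any protection has to come from the allocation rule. The same is true of total Big Boss games \citep{branzei}, in which the Big Boss structure is inherited by all subgames that contain the boss.

\cite{gm} propose a rule that provides this protection. They consider the segment of the core on which all weak players receive the same fraction of their marginal contributions, and they choose its point nearest to the Shapley value. Their main result implies that this projected Shapley value (PSV) always selects a fraction of at least one half. The projection, however, loses a basic incentive property of the Shapley value. A rule is coalitionally monotonic if an increase in the worth of a coalition harms none of its members. Under the PSV, the boss can almost double his payoff by destroying a small part of the joint profit (Example \ref{ex:psv}).

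The conflict between monotonicity and the core is classical. \cite{young} shows that no core selection on all balanced games with five or more players is coalitionally monotonic, and \cite{housman} extend this to four players. These theorems do not apply to Big Boss games, where giving everything to the boss is both monotonic and stable. The work closest to ours is that of \cite{arin}, who introduce a family of monotonic core selections for balanced games with a veto player. All these results concern the exact core. They leave open whether a monotonic rule could protect the weak players as the PSV does and still be nearly stable.

In this paper we show that it cannot, and we find the exact asymptotic trade-off. Suppose that a coalitionally monotonic rule on the $n$-player Big Boss games pays each weak player at least $\gamma$ times his marginal contribution, and each coalition at least $\beta$ times its worth. Our main theorem states that
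\[
\beta+\gamma\le 1+O\big((\log n)^{-1/3}\big),
\]
and that $\beta+\gamma=1$ is attainable for every $n\ge3$. The rule that attains it reads only $n+1$ coalition values. Thus, in the worst case, knowing the rest of the game is asymptotically of no use.

For total Big Boss games we obtain the circle $\beta^2+\gamma^2=1$ in place of the line $\beta+\gamma=1$. The circle is attained for every $n\ge 3$ by a variant of the Shapley value in which the boss arrives at a fixed time, and it is the exact asymptotic frontier for the random order values of \cite{weber}. For arbitrary monotonic rules on this subclass we do not find the exact frontier. At $\gamma=\frac12$, our bounds on the best factor for large $n$ are $\sqrt3/2\approx0.866$ and $\sqrt2-\frac12\approx0.914$.

The proof of the main theorem borrows two ideas. Symmetrization is used by \cite{imm} to bound cross-monotonic cost sharing schemes. The accumulation of load along a nested family of sets comes from lower bounds for online assignment \citep{azar}. We combine many nested families in a single game, in such a way that each of them forces a payment to a different group of players.

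The paper is organized as follows. Section \ref{sec:pre} fixes the notation. Section \ref{sec:big} contains the construction and the main theorem. Section \ref{sec:total} treats total Big Boss games, and Section \ref{sec:con} discusses what remains open. All proofs are in the Appendix.

\section{Preliminaries on cooperative game theory}\label{sec:pre}

A TU-game on a finite set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is convex if $v$ is supermodular. We write $M_i(v)=v(N)-v(N\setminus\{i\})$, and $\phi(v)$ denotes the Shapley value \citep{shapley}. Throughout, $N=\{b\}\cup W$, where $b$ is a fixed player, the boss, and $W$ is a set of $m=n-1\ge2$ weak players. For $S\subseteq W$ we put $\hat v(S)=v(S\cup\{b\})$, and $[k]$ stands for $\{1,\dots,k\}$.

The class $\BB$ of Big Boss games with boss $b$ is defined by three conditions:
\begin{itemize}
\item[(B1)] $v(S)\le v(T)$ whenever $S\subseteq T$;
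\item[(B2)] $v(S)=0$ whenever $b\notin S$;
\item[(B3)] $v(N)-v(S)\ge\sum_{i\in N\setminus S}M_i(v)$ whenever $b\in S$.
\end{itemize}
All our games satisfy (B2), so we specify them by giving $\hat v$. The class $\TB$ of total Big Boss games consists of the games that satisfy (B1) and (B2) and for which $\hat v$ is submodular, that is, $\hat v(S\cup\{i\})-\hat v(S)$ is nonincreasing in $S\subseteq W\setminus\{i\}$ for each $i\in W$. Submodularity implies (B3), so $\TB\subseteq\BB$.

The core of $v\in\BB$ consists of the vectors $x$ with $\sum_{i\in N}x_i=v(N)$ and $0\le x_i\le M_i(v)$ for all $i\in W$ \citep{muto}. For $\rho\in[0,1]$ it therefore contains the allocation
\[
\tau^\rho_i(v)=\rho M_i(v)\quad(i\in W),\qquad \tau^\rho_b(v)=v(N)-\rho\sum_{i\in W}M_i(v).
\]
The allocation $\tau^{1/2}(v)$ is the $\tau$-value, and it equals $\phi(v)$ when $v$ is convex \citep{muto}. The PSV is the point of the $\tau$-diagonal $\{\tau^\rho(v):\rho\in[0,1]\}$ at least Euclidean distance from $\phi(v)$.

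\begin{theorem}[\cite{gm}]\label{th:gm}
For every $v\in\BB$, the PSV equals $\tau^\rho(v)$ for some $\rho\in[\frac12,1]$.
\end{theorem}

Let $\mathcal C$ be $\BB$ or $\TB$. A \emph{rule} on $\mathcal C$ is a map $x:\mathcal C\to\mathbb R^N$ with $x_N(v)=v(N)$, where $x_S(v)=\sum_{i\in S}x_i(v)$. It is \emph{anonymous} if $x_{\pi(i)}(\pi v)=x_i(v)$ for every permutation $\pi$ of $N$ that fixes $b$, where $(\pi v)(\pi S)=v(S)$.

A rule is \emph{coalitionally monotonic} \citep{young} if $x_i(v)\le x_i(w)$ whenever $v,w\in\mathcal C$ differ at a single coalition $T$, with $v(T)<w(T)$ and $i\in T$. We also use the version in which several coalitions may change at once:
\begin{itemize}
\item[(M)] if $v,w\in\mathcal C$, $v\le w$, and $v(S)=w(S)$ for all $S$ with $i\notin S$, then $x_i(v)\le x_i(w)$.
\end{itemize}
On the class of all games the two versions are equivalent. On a subclass (M) is formally stronger, since the intermediate games may leave the class. By (B2), property (M) gives $x_b(v)\le x_b(w)$ whenever $v\le w$.

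Finally, a \emph{random order value} \citep{weber} draws an order of $N$ from a distribution that does not depend on the game, and pays each player his expected marginal contribution to his predecessors. Every random order value satisfies (M).

\section{The stability frontier for Big Boss games}\label{sec:big}

We measure stability and the protection of weak players by two numbers.

\begin{definition}
Let $\beta,\gamma\in[0,1]$. A rule $x$ on $\mathcal C$ is \emph{$\beta$-stable} if $x_S(v)\ge\beta v(S)$ for all $v\in\mathcal C$ and $S\subseteq N$. It has \emph{guarantee $\gamma$} if $x_i(v)\ge\gamma M_i(v)$ for all $v\in\mathcal C$ and $i\in W$.

We denote by $\beta_n(\gamma)$ the supremum of those $\beta$ for which some coalitionally monotonic rule on $\BB$ is $\beta$-stable and has guarantee $\gamma$. The corresponding number for $\TB$ is $\beta^{\rm tot}_n(\gamma)$.
\end{definition}

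A $\beta$-stable rule is nonnegative, and a $1$-stable rule is a core selection. Restricting a rule to $\TB$ shows that $\beta_n(\gamma)\le\beta_n^{\rm tot}(\gamma)$. By Theorem \ref{th:gm}, the PSV is $1$-stable with guarantee $\frac12$. The next example shows that it is not coalitionally monotonic when $n\ge4$.

\begin{example}\label{ex:psv}
Let $\hat w(S)=|S|$ and $\hat v(S)=\min\{|S|,m-1\}$. Both games are in $\TB$, and they differ only in that $w(N)=m$ and $v(N)=m-1$. The game $w$ is convex, so the PSV pays the boss $m/2$. In $v$ every weak player has $M_i(v)=0$, so the PSV pays the boss $m-1$.
\end{example}

Our upper bounds on $\beta_n(\gamma)$ and $\beta_n^{\rm tot}(\gamma)$ do not assume that rules are anonymous, continuous or linear. The following reduction supplies the regularity that we need.

\begin{proposition}\label{pr:reg}
Let $\mathcal C$ be $\BB$ or $\TB$. If some coalitionally monotonic rule on $\mathcal C$ is $\beta$-stable and has guarantee $\gamma$, then so is some anonymous rule on $\mathcal C$ that satisfies (M).
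\end{proposition}

Varying the truncation level in Example \ref{ex:psv} gives a first, elementary bound.

\begin{proposition}\label{pr:trunc}
For all $\gamma\in[0,1]$ and $r\in[m]$,
\[
\beta_n^{\rm tot}(\gamma)\le\frac rm+(1-\gamma)\frac{m-r}{r}.
\]
In particular, a coalitionally monotonic core selection on $\BB$ or $\TB$ cannot have a guarantee larger than $1/m$.
\end{proposition}

With four players this already gives $\beta_4(\frac12)\le\frac{11}{12}$. In the other direction, define
\[
\varepsilon_b(v)=v(\{b\}),\qquad
\varepsilon_i(v)=M_i(v)+\frac1m\Big(v(N)-v(\{b\})-\sum_{j\in W}M_j(v)\Big)\quad(i\in W).
\]
This is the egalitarian non-separable contribution method \citep[see][]{driessen}, applied to the weak players only. For $\gamma\in[1/m,1]$ we mix it with a point of the $\tau$-diagonal:
\[
\sigma^\gamma=(1-\lambda)\,\tau^{1/m}+\lambda\,\varepsilon,\qquad\lambda=\frac{\gamma m-1}{m-1}.
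\]

\begin{proposition}\label{pr:sigma}
Let $\gamma\in[1/m,1]$. On $\BB$, the rule $\sigma^\gamma$ satisfies (M), has guarantee $\gamma$, and is $\frac m{m-1}(1-\gamma)$-stable. On convex Big Boss games it coincides with $\tau^\gamma$.
\end{proposition}

At $\gamma=\frac12$ and for large $n$, these two propositions place $\beta_n(\gamma)$ between $0.5$ and about $0.914$. Since $\sigma^\gamma$ ignores almost all coalitions, one might expect that it can be improved substantially. The following games show that it cannot.

\begin{example}\label{ex:main}
Fix an integer $L\ge2$, put $K=L^2$ and $q=2^K$, and let $n\ge(L^2+L)2^{L^3}$. A \emph{cell} is a vector $c\in[q]^L$. Each cell has $K+L-1$ \emph{seats}, and seat $i$ of cell $c$ is occupied by a weak player, denoted by $(c,i)$. This uses $(L^2+L-1)2^{L^3}\le m$ weak players. The remaining ones will be null players.

For $a\in[L]$ and $t\in[q]$, a set $S\subseteq W$ \emph{passes test $(a,t)$} if
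\begin{itemize}
\item[(T1)] $S$ contains at least $K$ players of every cell $c$ with $c_a\le t$, and
\item[(T2)] $S$ contains the player $(c,a)$ of every cell $c$ with $c_a>t$.
\end{itemize}
Let $\hat u(S)=1$ if $S$ passes at least one test, and $\hat u(S)=0$ otherwise. The game $u_{a,t}$ is defined in the same way after discarding the tests $(a,1),\dots,(a,t-1)$.

All these games satisfy (B1) and (B2). Each cell has at least $K+1$ seats, so for every $j\in W$ the set $W\setminus\{j\}$ passes the tests $(a,q)$, which are never discarded. Hence $M_j=0$ for all $j\in W$, and (B3) follows from (B1). Thus $u$ and all the $u_{a,t}$ are in $\BB$.
\end{example}

The example works as follows. Every winning coalition contains almost all of the cell $(1,\dots,1)$. Together with monotonicity and the guarantee, this limits the boss to about $1-\gamma$ in all these games. Any further stability must then come from payments to the weak members of each winning coalition.

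Now fix $a$, start from $u_{a,q}$, and restore the discarded tests in the order $(a,q-1),\dots,(a,1)$. At each step, symmetry has placed a small part of these payments on players in seat $a$ who belong to every coalition that becomes winning later. Monotonicity prevents the rule from taking that money back, so it accumulates. The final game is $u$ for every choice of $a$. The rule must therefore pay $L$ disjoint groups in one game, which is possible only if the payments are small.

\begin{proposition}\label{pr:key}
Let $L\ge2$ be an integer and $n\ge(L^2+L)2^{L^3}$. Let $x$ be an anonymous $\beta$-stable rule on $\BB$ that satisfies (M). If $x_i(w)\ge\gamma M_i(w)$ for all $i\in W$ and all convex $w\in\BB$, then $\beta\le1-\gamma+3/L$.
\end{proposition}

We can now state our main result.

\begin{theorem}\label{th:main}
Let $\gamma\in[0,1]$. For every $n\ge3$,
\[
\beta_n(\gamma)\ge\min\Big\{1,\ \frac{n-1}{n-2}(1-\gamma)\Big\}.
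\]
For every integer $L\ge2$ and every $n\ge(L^2+L)2^{L^3}$,
\[
\beta_n(\gamma)\le1-\gamma+\frac3L.
\]
Consequently $\beta_n(\gamma)=1-\gamma+O\big((\log n)^{-1/3}\big)$, uniformly in $\gamma$.
\end{theorem}

On convex Big Boss games the Shapley value, the $\tau$-value and the PSV coincide, and this common rule is both monotonic and stable. Proposition \ref{pr:key} also determines how well it can be extended to all Big Boss games, even when no guarantee is required of the extension.

\begin{corollary}\label{co:ext}
Among the rules on $\BB$ that satisfy (M) and agree with the Shapley value on convex games, the best stability factor is $\frac12+O\big((\log n)^{-1/3}\big)$. The rule $\sigma^{1/2}$ is such a rule, and it is $\frac12$-stable for every $n\ge3$.
\end{corollary}

\section{The case of total Big Boss games}\label{sec:total}

The games of Example \ref{ex:main} are not total, because their weak players are strongly complementary. We now show that submodularity makes it much cheaper to protect the weak players. The rule that we use changes the Shapley value only in the arrival time of the boss.

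\begin{definition}
Let $\gamma\in[0,1]$. Give the weak players independent labels, uniformly distributed on $[0,1]$, and give the boss the label $\gamma$. We denote by $\psi^\gamma$ the random order value in which the players enter in decreasing order of their labels.
\end{definition}

If the label of the boss were also uniform, we would obtain the Shapley value. That is, $\phi=\int_0^1\psi^\gamma\,d\gamma$.

\begin{theorem}\label{th:circle}
For all $n\ge3$ and $\gamma\in[0,1]$, the rule $\psi^\gamma$ on $\TB$ has guarantee $\gamma$ and is $\sqrt{1-\gamma^2}$-stable.
\end{theorem}

No other distribution on orders does asymptotically better. In the extremal games the boss has a single job, which can be done either by one expert or by a team of ordinary workers.

\begin{theorem}\label{th:order}
If a random order value is $\beta$-stable and has guarantee $\gamma$ on $\TB$, then $\beta\le\sqrt{1-\gamma^2}+2/m$.
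\end{theorem}

For arbitrary coalitionally monotonic rules we combine Theorem \ref{th:circle} with Proposition \ref{pr:trunc}.

\begin{corollary}\label{co:total}
For all $n\ge3$ and $\gamma\in[0,1]$,
\[
\sqrt{1-\gamma^2}\ \le\ \beta_n^{\rm tot}(\gamma)\ \le\ 1-\big(1-\sqrt{1-\gamma}\big)^2+\frac1m .
\]
In particular, $\gamma^2/4-1/m\le1-\beta_n^{\rm tot}(\gamma)\le\gamma^2$.
\end{corollary}

Figure \ref{fig} compares the limiting bounds for the two classes.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\begin{axis}[width=9cm,height=7.5cm,xmin=0,xmax=1,ymin=0,ymax=1.13,
xlabel={guarantee $\gamma$},ylabel={stability $\beta$}]
\addplot[blue,very thick,domain=0:1]{1-x};
\addplot[red,very thick,domain=0:90,samples=80]({sin(x)},{cos(x)});
\addplot[black,dashed,thick,domain=0:1,samples=80]({1-x^2},{2*x-x^2});
\addplot[only marks,mark=*] coordinates {(0.5,1)};
\node[anchor=south] at (axis cs:0.5,1.01) {PSV};
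\end{axis}
\end{tikzpicture}
\caption{Limits as $n\to\infty$. The line is the frontier for monotonic rules on $\BB$. The circle is the frontier for random order values on $\TB$. No monotonic rule on $\TB$ lies above the dashed curve.}
\label{fig}
\end{figure}

\section{Concluding Remarks}\label{sec:con}

The PSV combines full stability with a guarantee of one half, and we have shown that coalitional monotonicity cannot be added at a small cost. If full stability is kept, the best guarantee falls to exactly $1/(n-1)$. If the guarantee is kept, the best stability factor tends to $\frac12$. On total Big Boss games the rule $\psi^{1/2}$ offers a compromise: it is monotonic, it has the same guarantee as the PSV, and it pays every coalition at least $86.6\%$ of its worth.

Two questions remain open. The first is the rate of convergence in Theorem \ref{th:main}. Example \ref{ex:main} needs a very large number of players, and for moderate $n$ Proposition \ref{pr:trunc} is our best upper bound. The second is the gap in Corollary \ref{co:total}. By Theorem \ref{th:order}, any asymptotic improvement on the circle must come from rules that are not random order values.

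\newpage
\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{pr:reg}]
Let $x$ be the given rule. Identify a game $v$ satisfying (B2) with the vector $\hat v\in\mathbb R^{2^W}$. Then $\mathcal C$ is a polyhedral cone. Let $\hat z(S)=\sqrt{1+|S|}$. As a function of $|S|$ this is positive, strictly increasing and strictly concave. Hence $z$ satisfies strictly all the inequalities on $\hat v$ that define $\mathcal C$, except for the instances of (B3) with $|N\setminus S|\le1$, which are identities. Thus $z$ is an interior point of $\mathcal C$, and so is $v+z/k$ for all $v\in\mathcal C$ and $k\ge1$.

Let $v$, $w$ and $i$ be as in (M). The segment from $v+z/k$ to $w+z/k$ is a compact subset of the interior of $\mathcal C$. Divide it into finitely many pieces, and replace each piece by a path that raises one coordinate at a time. If the pieces are short enough, the whole path stays in $\mathcal C$. Only coalitions $S$ with $v(S)<w(S)$ are raised, and all of them contain $i$. Coalitional monotonicity gives
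\begin{equation}\label{eq:pert}
x_i(v+z/k)\le x_i(w+z/k).
\end{equation}

For each $v$ the sequence $(x(v+z/k))_{k\ge1}$ is bounded, because $x$ is nonnegative and efficient. Fix a free ultrafilter on the positive integers, and let $\tilde x(v)$ be the limit of this sequence along it. Efficiency, $\beta$-stability and the guarantee pass to the limit, and \eqref{eq:pert} shows that $\tilde x$ satisfies (M). Finally, put
\begin{equation}\label{eq:avg}
\bar x_i(v)=\frac1{m!}\sum_\pi\tilde x_{\pi(i)}(\pi v),
\end{equation}
where $\pi$ runs over the permutations that fix $b$. The rule $\bar x$ is anonymous, and the other four properties are preserved by relabelling and by averaging.
\end{proof}
\medskip

\begin{proof}[Proof of Proposition \ref{pr:trunc}]
By Proposition \ref{pr:reg} it suffices to consider an anonymous rule $x$ on $\TB$ that satisfies (M), is $\beta$-stable and has guarantee $\gamma$. Let $\hat w(S)=|S|$ and $\hat v(S)=\min\{|S|,r\}$. Since $v\le w$ and $M_i(w)=1$ for all $i\in W$,
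\[
x_b(v)\le x_b(w)\le(1-\gamma)m.
\]
In $v$ each weak player receives $(r-x_b(v))/m$. Stability for a coalition of the boss and $r$ weak players gives
\[
\beta r\le x_b(v)+\frac rm\big(r-x_b(v)\big)=\frac{r^2}m+\frac{m-r}{m}\,x_b(v)\le\frac{r^2}m+(1-\gamma)(m-r).
\]
This is the stated bound. For $\beta=1$ and $r=m-1$ it reduces to $\gamma\le1/m$.
\end{proof}
\medskip

\begin{proof}[Proof of Proposition \ref{pr:sigma}]
Both $\tau^{1/m}$ and $\varepsilon$ are efficient. We have $\varepsilon_b(v)=v(\{b\})$ and, for $i\in W$,
\begin{gather*}
m\,\tau_b^{1/m}(v)=\sum_{j\in W}v(N\setminus\{j\}),\qquad m\,\tau_i^{1/m}(v)=v(N)-v(N\setminus\{i\}),\\
m\,\varepsilon_i(v)=v(N)+\sum_{j\in W\setminus\{i\}}v(N\setminus\{j\})-(m-1)v(N\setminus\{i\})-v(\{b\}).
\end{gather*}
In each formula, the coalitions that contain the player being paid have nonnegative coefficients. Hence both rules satisfy (M), and so does $\sigma^\gamma$, since $\lambda\in[0,1]$.

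Condition (B3) with $S=\{b\}$ gives $\varepsilon_i(v)\ge M_i(v)\ge0$ for $i\in W$. So $\sigma^\gamma$ has guarantee $(1-\lambda)/m+\lambda=\gamma$. Since $\varepsilon(v)\ge0$ and $\tau^{1/m}(v)$ is in the core, $\sigma^\gamma$ is $(1-\lambda)$-stable, and $1-\lambda=\frac m{m-1}(1-\gamma)$.

If $v$ is convex, then $v(N)-v(\{b\})\le\sum_{j\in W}M_j(v)$, and equality holds by (B3). Thus $\varepsilon(v)=\tau^1(v)$ and $\sigma^\gamma(v)=\tau^\gamma(v)$.
\end{proof}
\medskip

\begin{proof}[Proof of Proposition \ref{pr:key}]
We use the games of Example \ref{ex:main}. Put $\theta=\beta-(1-\gamma)-1/L$. We must show that $\theta\le2/L$, so we may assume that $\theta>0$. For $a\in[L]$ and $t\in[q]$ define
\[
D_{a,t}=\{(c,a):c_a=t\},\qquad y_{a,t}=x_{D_{a,t}}(u).
\]
The sets $D_{a,t}$ are pairwise disjoint, $x(u)\ge0$ and $u(N)=1$. Therefore
\begin{equation}\label{eq:budget}
\sum_{a=1}^L\sum_{t=1}^q y_{a,t}\le1.
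\end{equation}
In Steps 1 to 3 we fix $a$ and $t$.

\smallskip\noindent\emph{Step 1: the payoff of the boss.}
Let $R$ be the set of players of the cell $(1,\dots,1)$, and let $\hat w(S)=|S\cap R|/K$. This is a convex Big Boss game with
\[
\sum_{i\in W}M_i(w)=w(N)=\frac{K+L-1}K\le1+\frac1L.
\]
By (T1), a set that passes any test contains at least $K$ players of $R$. So $u_{a,t}\le w$. Property (M) and the hypothesis on convex games give
\begin{equation}\label{eq:boss}
x_b(u_{a,t})\le x_b(w)\le(1-\gamma)w(N)\le1-\gamma+\frac1L.
\end{equation}

\smallskip\noindent\emph{Step 2: payments that cannot be taken back.}
We have $u_{a,t}\le u$. If $\hat u_{a,t}(S)<\hat u(S)$, then $S$ passes a test $(a,s)$ with $s<t$. By (T2), $S$ then contains $D_{a,r}$ for every $r\ge t$. Thus (M) applies to every member of these sets, and
\begin{equation}\label{eq:keep}
x_{D_{a,r}}(u_{a,t})\le y_{a,r}\qquad\text{for all }r\ge t.
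\end{equation}

\smallskip\noindent\emph{Step 3: symmetry.}
Let $I_a=\{a\}\cup\{L+1,\dots,K+L-1\}$. This is a set of $K$ seats, and it contains no element of $[L]$ other than $a$. Put
\[
E=\{(c,i):c_a\le t,\ i\in I_a\}.
\]
Then $D_{a,t}\subseteq E$ and $|E|=tK|D_{a,t}|$. Consider two kinds of permutations of the weak players:
\begin{itemize}
\item[(i)] apply one permutation of $[t]$ to the coordinate $c_a$ of all cells with $c_a\le t$, keeping the other coordinates and the seat numbers;
\item[(ii)] permute the seats in $I_a$ within one cell with $c_a\le t$.
\end{itemize}
Each of them preserves every test used in $u_{a,t}$. Indeed, let $a'\ne a$. The requirement that test $(a',s)$ places on a cell depends only on $c_{a'}$, and it concerns either the number of players present or seat $a'\notin I_a$. Both (i) and (ii) respect these data. A test $(a,s)$ with $s\ge t$ places the same requirement on all cells with $c_a\le t$, namely that at least $K$ players be present, and the other cells are not moved.

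So these permutations leave $u_{a,t}$ invariant. The group that they generate is transitive on $E$, and by anonymity all members of $E$ receive the same payoff in $u_{a,t}$. With \eqref{eq:keep} we obtain
\begin{equation}\label{eq:sym}
x_E(u_{a,t})=tK\,x_{D_{a,t}}(u_{a,t})\le tK\,y_{a,t}.
\end{equation}

\smallskip\noindent\emph{Step 4: accumulation.}
The set $E\cup\bigcup_{r>t}D_{a,r}$ passes test $(a,t)$. Together with the boss it therefore receives at least $\beta$ in $u_{a,t}$. By \eqref{eq:boss}, \eqref{eq:keep} and \eqref{eq:sym},
\begin{equation}\label{eq:rec}
tK\,y_{a,t}+\sum_{r>t}y_{a,r}\ge\theta\qquad\text{for all }a\in[L],\ t\in[q].
\end{equation}
Fix $a$ and let $d_t=\theta-\sum_{r\ge t}y_{a,r}$, so that $d_{q+1}=\theta$. Inequality \eqref{eq:rec} says that $y_{a,t}\ge d_{t+1}/(tK)$. Hence
\[
d_t=d_{t+1}-y_{a,t}\le\Big(1-\frac1{tK}\Big)d_{t+1}.
\]
The factors are positive, so we may iterate. Since $\sum_{t\le q}1/t\ge\ln q=K\ln2$,
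\[
d_1\le\theta\prod_{t=1}^q\Big(1-\frac1{tK}\Big)\le\theta\exp\Big(-\frac1K\sum_{t=1}^q\frac1t\Big)\le\frac\theta2 .
\]
Thus $\sum_t y_{a,t}\ge\theta/2$ for every $a\in[L]$, and \eqref{eq:budget} gives $\theta\le2/L$.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bound follows from Proposition \ref{pr:sigma}, using $\sigma^\gamma$ if $\gamma\ge1/m$ and the core selection $\sigma^{1/m}=\tau^{1/m}$ otherwise. The upper bound follows from Propositions \ref{pr:reg} and \ref{pr:key}. For large $n$ we may take $L=\lfloor(\frac12\log_2n)^{1/3}\rfloor$, because $L^2+L\le2^{L^3}$. This gives the error term.
\end{proof}
\medskip

\begin{proof}[Proof of Corollary \ref{co:ext}]
On convex Big Boss games $\phi=\tau^{1/2}$, so the statement about $\sigma^{1/2}$ follows from Proposition \ref{pr:sigma}. Conversely, take a $\beta$-stable rule that satisfies (M) and agrees with $\phi$ on convex games. Averaging it as in \eqref{eq:avg} preserves these properties and makes it anonymous. Proposition \ref{pr:key} with $\gamma=\frac12$ gives $\beta\le\frac12+3/L$, and we choose $L$ as in the previous proof.
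\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{th:circle}]
Take $v\in\TB$. A weak player $i$ enters after the boss with probability $\gamma$. In that case his marginal contribution is at least $M_i(v)$, by submodularity, and otherwise it is zero. This proves the guarantee.

All payoffs are nonnegative. It therefore remains to prove stability for $0\le\gamma<1$ and for a coalition $S\cup\{b\}$ with $S\subseteq W$ and $\hat v(S)>0$. Truncating a nondecreasing submodular function at a constant preserves submodularity, so the game $\min\{v,\hat v(S)\}$ is in $\TB$. Truncation increases no marginal contribution, and hence no payoff under $\psi^\gamma$. After truncating and rescaling we may assume that $\hat v(S)=v(N)=1$. With $C=W\setminus S$, we must then show that
\begin{equation}\label{eq:goal}
\psi^\gamma_C(v)\le1-\sqrt{1-\gamma^2}.
\end{equation}

We use the multilinear extension of \cite{owen} and its convexity properties, which are familiar from submodular optimization \citep{ccpv}. For $T\subseteq W$ let $f(T)=1-\hat v(W\setminus T)$. This function is nondecreasing and supermodular, with $0\le f\le1$ and $f(C)=0$. For $\xi\in[0,1]^W$, let $F(\xi)$ be the expected value of $f$ on a random set that contains each $i$ independently with probability $\xi_i$. Then $\partial_iF\ge0$ by monotonicity, $\partial_i\partial_jF\ge0$ for $i\neq j$ by supermodularity, and $\partial_i^2F=0$.

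Suppose that weak player $i$ has label $t<\gamma$, and let $T$ be the set of weak players with smaller labels. His marginal contribution is $f(T\cup\{i\})-f(T)$. Hence
\[
\psi_i^\gamma(v)=\int_0^\gamma\partial_iF(t,\dots,t)\,dt.
\]
Let $G(s,t)$ be the value of $F$ when $\xi_i=s$ on $S$ and $\xi_i=t$ on $C$, and write $G_1,G_2$ for its partial derivatives. The polynomial $G$ is nondecreasing and convex in each variable on $[0,1]^2$, with $0\le G\le1$ and $G(0,t)=0$. Moreover,
\[
\psi_C^\gamma(v)=\int_0^\gamma G_2(t,t)\,dt.
\]
Convexity in the first variable gives $G(t,1)\le t$ and the first inequality below. Convexity in the second variable then gives the second:
\begin{equation}\label{eq:conv}
tG_1(t,t)\ge G(t,t),\qquad(1-t)G_2(t,t)\le G(t,1)-G(t,t)\le t-G(t,t).
\end{equation}

Since $G(s,t)$ is divisible by $s$, the functions $g(t)=G_2(t,t)/t$ and $h(t)=G(t,t)/t$ are polynomials. They are nonnegative on $[0,1]$, and \eqref{eq:conv} says that
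\[
h'(t)\ge g(t),\qquad(1-t)g(t)\le1-h(t).
\]
Let $A(t)=\int_0^tg$. The first inequality gives $0\le A\le h$, and the second then gives $(1-t)A'(t)\le1-A(t)$. So $(1-A(t))/(1-t)$ is nondecreasing on $[0,1)$, and it equals $1$ at $t=0$.

Denote its value at $t=\gamma$ by $1/\kappa$, and put $p=1-\gamma$. Then $p\le\kappa\le1$, $A(\gamma)=1-p/\kappa$, and
\[
A(t)\ge\max\Big\{0,\ 1-\frac{1-t}\kappa\Big\}\qquad(0\le t\le\gamma).
\]
Therefore $\int_0^\gamma A\ge(\kappa-p)^2/(2\kappa)$. Integrating by parts and using $2p-p^2=1-\gamma^2$, we find
\begin{align*}
\psi_C^\gamma(v)=\int_0^\gamma tA'(t)\,dt&=\gamma A(\gamma)-\int_0^\gamma A(t)\,dt\\
&\le(1-p)\Big(1-\frac p\kappa\Big)-\frac{(\kappa-p)^2}{2\kappa}
=1-\frac12\Big(\kappa+\frac{1-\gamma^2}\kappa\Big).
\end{align*}
The inequality between the arithmetic and geometric means now yields \eqref{eq:goal}.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{th:order}]
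Averaging as in \eqref{eq:avg} turns a random order value into another one and preserves stability and the guarantee. We may thus assume that the relative order of the weak players is uniform and independent of the number $J$ of weak players who precede the boss. In the game $\hat w(S)=|S|$ the boss receives $\mathbb E[J]$, so the guarantee gives $\mathbb E[J/m]\le1-\gamma$.

Put $s=\sqrt{1-\gamma^2}$, $r=\max\{1,\lceil ms\rceil\}$ and $\kappa=r/m$. Then $0<\kappa\le1$ and $1-\gamma\le s\le\kappa\le s+1/m$. Fix $e\in W$ and define
\[
\hat v(S)=\begin{cases}1,&e\in S,\\ \min\{1,|S|/r\},&e\notin S.\end{cases}
\]
In $\hat v$, the marginal contribution of $e$ to $S$ is $\max\{0,1-|S|/r\}$. That of any other weak player is $1/r$ if $e\notin S$ and $|S|<r$, and zero otherwise. These quantities are nonnegative and nonincreasing in $S$, so $v\in\TB$. Since $v(\{b,e\})=v(N)=1$, the players of $W\setminus\{e\}$ receive at most $1-\beta$ in total.

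The $k$-th position among the weak players contributes $1/r$ to this total if $J<k\le r$ and $e$ occupies a later position. Otherwise it contributes nothing. Hence
\[
1-\beta\ge\mathbb E\Big[\frac1r\sum_{J<k\le r}\Big(1-\frac km\Big)\Big]\ge\mathbb E\big[H(J/m)\big]-\frac1m,
\qquad H(p)=\frac1\kappa\int_{\min\{p,\kappa\}}^\kappa(1-y)\,dy.
\]
The second inequality holds because $1-k/m\ge1-y-1/m$ for $y\in[(k-1)/m,k/m]$, and there are at most $r$ terms. The function $H$ is convex and nonincreasing on $[0,1]$. By Jensen's inequality,
\[
\mathbb E\big[H(J/m)\big]\ge H(1-\gamma)=1-\frac12\Big(\kappa+\frac{s^2}\kappa\Big)\ge1-s-\frac1{2m}.
\]
Thus $\beta\le s+3/(2m)\le s+2/m$.
\end{proof}
\medskip

\begin{proof}[Proof of Corollary \ref{co:total}]
The lower bound follows from Theorem \ref{th:circle}, since $\psi^\gamma$ satisfies (M). For the upper bound, put $p=1-\gamma$ and apply Proposition \ref{pr:trunc} with $r=\max\{1,\lceil m\sqrt p\,\rceil\}$. Then $r/m\le\sqrt p+1/m$ and $pm/r\le\sqrt p$, so
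\[
\beta_n^{\rm tot}(\gamma)\le2\sqrt p-p+\frac1m=1-(1-\sqrt p)^2+\frac1m.
\]
The last assertion follows from $1-\sqrt{1-\gamma}\ge\gamma/2$ and $\sqrt{1-\gamma^2}\ge1-\gamma^2$.
\end{proof}

\end{document}
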